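\documentclass[12pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[colorlinks,allcolors=blue]{hyperref}

\renewcommand{\P}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\convd}{\overset{d}{\rightarrow}}
\newcommand{\convp}{\overset{p}{\rightarrow}}

\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}

\title{A short proof of confounder adjustment \\ via marginal permutations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The permuted score test of Barry, Niu, Katsevich, and Lin carries two guarantees, together called confounder adjustment via marginal permutations (CAMP). The test is valid at every sample size when the treatment is unconfounded, and its limiting type-I error under confounding is governed by a ratio of two standard deviations. We give a short, self-contained proof of this theorem under the original assumptions. We treat each permuted treatment vector as one more covariate with coefficient zero. One calculation then gives the joint limit of the observed and permuted statistics, and this limit determines every limiting moment of the $p$-value. The proof needs no combinatorial central limit theorem, no conditional weak convergence, and no rate of convergence for the fitted coefficients. We also show that the original excess error bound requires a positive part when it is applied to an individual distribution.
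\end{abstract}

\noindent\textbf{Keywords}: conditional independence, method of moments, negative binomial regression, permutation test, score test

\bigskip

Shuffling a treatment vector destroys its dependence on the covariates, so there is no obvious reason for a permutation test to work under confounding. \citet{Barry2025} showed that it can work when the statistic is the negative binomial (NB) score statistic. Their main theorem, CAMP, gives finite-sample validity in the absence of confounding and bounds the limiting type-I error in its presence, even if the NB dispersion is misspecified.

Their proof passes through twenty-one lemmas and two propositions. It obtains the sampling distribution of the statistic from an asymptotic expansion of the fitted coefficients. It obtains the permutation distribution by verifying the conditions of H\'ajek's combinatorial central limit theorem (CLT) for the fitted residuals. It then links the two through results on conditional quantiles and asymptotically equivalent tests. \citet{Ai2026} recently extended the theory to other generalized linear models (GLMs), keeping the division into a sampling limit, a conditional permutation limit, and a quantile limit.

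We show that the division is unnecessary. Under the null hypothesis, the true residuals are independent and centered given the treatments, the covariates, \emph{and the permutations}. The responses therefore make the observed and permuted scores jointly Gaussian in the limit, and the permutations affect only the covariance matrix. Computing that matrix requires one combinatorial fact: a random permutation sends a given index to a given place with probability $1/n$. Two exact identities do the rest. The first removes the fitted coefficients from the score. The second writes the $k$th moment of the $p$-value as the probability that $k$ permuted statistics all reach the observed one.

Section \ref{sec:background} sets up the model and the test. Section \ref{sec:theory} states the results and compares the proofs. Section \ref{sec:literature} traces the ideas that we borrow, and Section \ref{sec:discussion} describes the scope of the argument. The Appendix contains the complete proof.

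\section{Background}\label{sec:background}

\subsection{Problem setup and NB regression}

The data are i.i.d.\ triples $(X_i,Y_i,Z_i)$, $i=1,\dots,n$, with law $\mathcal L$. Each consists of a treatment $X_i\in\R$, a count $Y_i$, and covariates $Z_i\in\R^d$. We stack them into vectors $X,Y$ and an $n\times d$ matrix $Z$. The null hypothesis is that $X_i$ and $Y_i$ are independent given $Z_i$. The NB GLM specifies
\begin{equation}\label{eq:model}
Y_i\mid X_i,Z_i\sim \mathrm{NB}_\phi\big(\exp(\gamma X_i+\beta^\top Z_i)\big),
\end{equation}
where $\mathrm{NB}_\phi(\mu)$ has mean $\mu$ and variance $\mu+\phi\mu^2$. As in \citet[Section 1.2 and Propositions 1--2]{Barry2025}, the null hypothesis within this model is identified with $\gamma=0$.\footnote{Conditional independence makes $\E[Y_i\mid X_i,Z_i]$, and hence $\gamma X_i$, a function of $Z_i$. It therefore forces $\gamma=0$ except in the vacuous case where $Z_i$ determines $X_i$.}

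\subsection{The permuted score test}

The analyst chooses a working dispersion $\bar\phi\geq0$, which may differ from $\phi$, and fits the null model by solving the score equation
\begin{equation}\label{eq:score}
Z^\top\hat r=0;\qquad \hat r_i\equiv\frac{Y_i-\hat\mu_i}{1+\bar\phi\hat\mu_i},\qquad \hat\mu_i\equiv\exp(\hat\beta_n^\top Z_i).
\end{equation}
Let $\hat W$ be diagonal with entries $\hat W_i\equiv\hat\mu_i/(1+\bar\phi\hat\mu_i)$. The score statistic for a vector $x\in\R^n$ is
\begin{equation}\label{eq:stat}
T_n(x)\equiv\frac{x^\top\hat r}{\sqrt{x^\top\hat Wx-x^\top\hat WZ(Z^\top\hat WZ)^{-1}Z^\top\hat Wx}}.
\end{equation}
We set $T_n(x)=0$ if the fit or the ratio is undefined. The function $T_n$ depends on the data only through $(Y,Z)$. For a permutation $\pi$ of $\{1,\dots,n\}$, write $X_\pi\equiv(X_{\pi(1)},\dots,X_{\pi(n)})^\top$. The permutation $p$-value and the test at level $\alpha\in(0,1)$ are
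\begin{equation}\label{eq:test}
p_n\equiv\frac1{n!}\sum_\pi\ind\{T_n(X_\pi)\geq T_n(X)\};\qquad \psi_n\equiv\ind\{p_n\leq\alpha\}.
\end{equation}
Replacing $X$ by $-X$ gives the left-tailed test. Appendix \ref{app:complements} covers other tie-breaking rules and Monte Carlo $p$-values.

\section{Permuted score test: theory}\label{sec:theory}

\subsection{Asymptotic results}

The large-sample results use the five conditions of \citet{Barry2025}.

\begin{assumption}[Consistency]\label{a:cons}
The root $\hat\beta_n$ of \eqref{eq:score} converges to $\beta$ almost surely.
\end{assumption}
\begin{assumption}[Treatment moments]\label{a:mom}
$\E[X_i]=0$, $\E[X_i^2]=1$, and $\E[X_i^4]<\infty$.
\end{assumption}
\begin{assumption}[Bounded covariates]\label{a:bdd}
$\|Z_i\|\leq C$ almost surely, for a constant $C$.
\end{assumption}
\begin{assumption}[Intercept]\label{a:int}
One coordinate of $Z_i$ is identically one.
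\end{assumption}
\begin{assumption}[No redundant covariates]\label{a:inv}
$\E[Z_iZ_i^\top]$ is invertible.
\end{assumption}

The intercept makes $T_n(x)$ invariant to shifts of $x$, as well as to positive rescaling, so the standardization in Assumption \ref{a:mom} costs nothing. Put $\mu_i\equiv\exp(\beta^\top Z_i)$ and
\[
W_i\equiv\frac{\mu_i}{1+\bar\phi\mu_i},\qquad
S_i\equiv\frac{\mu_i(1+\phi\mu_i)}{(1+\bar\phi\mu_i)^2},\qquad
A_i\equiv X_i-Z_i^\top\big(\E[W_iZ_iZ_i^\top]\big)^{-1}\E[W_iZ_iX_i].
\]
The inverse exists by Assumption \ref{a:inv}, since $W_i>0$. The sampling and permutation variances are
\begin{equation}\label{eq:sigmas}
\sigma_s^2\equiv\frac{\E[S_iA_i^2]}{\E[W_iA_i^2]};\qquad \sigma_p^2\equiv\frac{\E[S_i]}{\E[W_i]}.
\end{equation}
These are the variances of \citet{Barry2025}, whose $R_i$ equals $\sqrt{W_i}A_i$. Here, as there, the definition of $\sigma_s$ presupposes that $X_i$ is not a linear function of $Z_i$. Both variances are then positive.

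All of the asymptotic analysis is contained in one unconditional limit.

\begin{proposition}[Joint limit of the observed and permuted statistics]\label{prop:joint}
Let \eqref{eq:model} hold with $\gamma=0$, and let Assumptions \ref{a:cons}--\ref{a:inv} hold. Fix $k\geq1$, and draw uniform permutations $\pi_1,\dots,\pi_k$ independently of each other and of the data. Then
\[
\big(T_n(X),T_n(X_{\pi_1}),\dots,T_n(X_{\pi_k})\big)\convd(\sigma_sG_0,\sigma_pG_1,\dots,\sigma_pG_k),
\]
where $G_0,\dots,G_k$ are independent standard Gaussians.
\end{proposition}

\subsection{Confounder adjustment via marginal permutations (CAMP)}

Write $\mathcal N$ for the laws satisfying the null hypothesis, $\mathcal K$ for those under which $X_i$ and $Z_i$ are independent, and $\mathcal R$ for those satisfying \eqref{eq:model} and Assumptions \ref{a:cons}--\ref{a:inv}. With $\Phi$ the standard Gaussian distribution function, set
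\[
z\equiv\Phi^{-1}(1-\alpha);\qquad \Delta(\mathcal L)\equiv\frac{z}{\sqrt{2\pi}}\Big(1-\frac{\sigma_p}{\sigma_s}\Big).
\]

\begin{theorem}[CAMP]\label{thm:camp}
For every $n$,
\begin{equation}\label{eq:finite}
\sup_{\mathcal L\in\mathcal N\cap\mathcal K}\E_{\mathcal L}[\psi_n]\leq\alpha.
\end{equation}
For every $\mathcal L\in\mathcal N\cap\mathcal R$,
\begin{equation}\label{eq:limit}
\lim_{n\to\infty}\E_{\mathcal L}[\psi_n]=1-\Phi(z\sigma_p/\sigma_s)\leq\alpha+\max\{\Delta(\mathcal L),0\},
\end{equation}
and the limit equals $\alpha$ if $\bar\phi=\phi$. Moreover,
\begin{equation}\label{eq:sup}
\sup_{\mathcal L\in\mathcal N\cap\mathcal R}\lim_{n\to\infty}\E_{\mathcal L}[\psi_n]\leq\alpha+\sup_{\mathcal L\in\mathcal N\cap\mathcal R}\Delta(\mathcal L).
\end{equation}
\end{theorem}

Theorem 1 of \citet{Barry2025} writes the asymptotic bound as $\alpha+\Delta$, with a supremum over $\mathcal L$ on the left only, although $\Delta$ depends on $\mathcal L$. If the supremum is meant to cover both sides, their bound is \eqref{eq:sup}. If the bound is meant for one law at a time, it is \eqref{eq:limit} when $\Delta\geq0$, and it is false when $\Delta<0$. Indeed, Appendix \ref{app:complements} exhibits a law with $\alpha+\Delta<0$. The correction is harmless in practice, because the test is conservative when $\Delta<0$. The exact limit in \eqref{eq:limit} already appears in their proof.

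\subsection{Conceptual comparison to existing proofs}

The original proof studies the permuted statistic conditionally on the data. The permutation is then the only source of randomness, the summands are dependent, and a combinatorial CLT \citep{Hajek1961,Janssen1997} is needed. We condition on everything except the responses, which leaves the summands independent. Table \ref{tab:compare} lists the resulting savings. Beyond elementary inequalities, we use only L\'evy's continuity theorem, the basic rules of weak convergence (Slutsky and portmanteau), and the Weierstrass approximation theorem.

\begin{table}[ht]
\centering\small
\begin{tabular}{p{2.6cm}|p{6.2cm}|p{5.2cm}}
\textbf{Task} & \textbf{\citet{Barry2025}} & \textbf{This paper}\\\hline
Normality & Classical CLT for the observed score; H\'ajek's CLT, with a truncation condition, for the permuted score & One characteristic function bound for all scores (Lemma \ref{lem:clt})\\\hline
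Variances & Separate limits for each observed and permuted quadratic form & One Gram matrix limit (Lemma \ref{lem:gram})\\\hline
Fitted model & Asymptotic linearity of $\hat\beta_n$ and a second-order expansion & The identity \eqref{eq:exact}, with no rate for $\hat\beta_n$\\\hline
Rejection probability & Conditional Slutsky theorem, quantile convergence, and equivalence of tests & The moment identity \eqref{eq:moments}
\end{tabular}
\caption{The tools used for each part of the asymptotic guarantee.}\label{tab:compare}
\end{table}

\citet[Proposition 3 and Theorem 3]{Ai2026} obtain the sampling limit, the conditional permutation limit, and the limit of the critical value for general GLMs with estimated dispersion. Their setting is broader than ours. For CAMP itself, we derive the two distributional limits in a single step and never consider the critical value.

The shorter route still yields both intermediate propositions of \citet{Barry2025}. Their sampling limit is the first coordinate of Proposition \ref{prop:joint}. For their permutation limit, let $F_n(t)\equiv\P[T_n(X_{\pi_1})\leq t\mid X,Y,Z]$. The case $k=2$ gives $\E[F_n(t)]\to\Phi(t/\sigma_p)$ and $\E[F_n(t)^2]\to\Phi(t/\sigma_p)^2$, so that $F_n(t)\convp\Phi(t/\sigma_p)$.

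\section{Additional related literature}\label{sec:literature}

The ingredients of the proof have precedents. Our contribution is to combine them in a way that handles confounding and the fitted nonlinear model with very little work.

\paragraph{Independent resampled copies.} The use of independent permutations to study a permutation distribution, including the $k=2$ argument above, is due to \citet{Hoeffding1952}; see also \citet{Chung2013}. \citet{Bucher2019} show that bootstrap consistency can be expressed as unconditional joint convergence of a statistic and its replicates. Our moment identity is the one underlying the moment proof of de Finetti's theorem \citep[Chapter VII]{Feller1971}. The finite-sample argument is standard \citep{Lehmann2022,Hemerik2018}.

\paragraph{Conditioning on the resampling.} The closest precedent for our CLT step is \citet[Theorem 2]{Kim2026}. For a two-sample difference in means with i.i.d.\ noise, they condition on two resampled assignments, apply a CLT to the noise, and invoke a two-copy criterion. \citet{Csorgo2012} condition on bootstrap weights in a similar way. \citet{Hemerik2020} justify sign-flipping tests in GLMs through the joint normality of observed and flipped scores.

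\paragraph{Regression adjustment.} Robustness of permutation tests in linear regression was studied by \citet{Diciccio2017}. Projecting out the nuisance score goes back to \citet{Neyman1959}; we choose the projection weights so that the cancellation is exact. Our control of those weights through a bounded logarithmic derivative is in the spirit of \citet{Bach2010}.

\section{Discussion}\label{sec:discussion}

The proof gives a simple explanation of CAMP. Under the null hypothesis, the treatment and its shuffled copies are all irrelevant covariates, and the score statistic adjusts each of them for $Z$. They differ only in how they weight the variance ratio $S_i/W_i$: the observed treatment uses weights $W_iA_i^2$, and a shuffled copy uses weights $W_i$. The test is asymptotically exact when the two weighted averages agree.

The argument uses only convergence in probability of $\hat\beta_n$ and only three conditional moments of the NB law. It does rely on centered residuals, so the combinatorial CLT remains the natural tool for permutation distributions under fixed alternatives. Like the original theorem, the result is pointwise in $\mathcal L$ and gives no rate.

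\newpage
\appendix

\noindent\textbf{Organization of Appendix}: After fixing notation in Section \ref{app:notation}, we prove two lemmas in Section \ref{app:lemmas}, Proposition \ref{prop:joint} in Section \ref{app:prop}, and Theorem \ref{thm:camp} in Section \ref{app:thm}. Section \ref{app:complements} collects side remarks that the proof does not use.

\section{Notation}\label{app:notation}

Sections \ref{app:notation}--\ref{app:prop} assume the hypotheses of Proposition \ref{prop:joint}. Let $\pi_0$ be the identity, let $\Pi\equiv(\pi_1,\dots,\pi_k)$, and let $\G$ be the $\sigma$-algebra generated by $(X,Z,\Pi)$. Define
\[
V_i\equiv\big(X_{\pi_0(i)},\dots,X_{\pi_k(i)},Z_i^\top\big)^\top,\qquad
\xi_i\equiv\frac{Y_i-\mu_i}{1+\bar\phi\mu_i},\qquad
H_i\equiv\frac{\mu_i(1+\bar\phi Y_i)}{(1+\bar\phi\mu_i)^2}.
\]
We call $(V_i,Y_i)$ the $i$th \emph{row}. The \emph{ideal row} $(V_*,Y_*)$ has $V_*\equiv(X_*^0,\dots,X_*^k,Z_*^\top)^\top$, where $(X_*^0,Y_*,Z_*)\sim\mathcal L$ and $X_*^1,\dots,X_*^k$ are copies of $X_1$, independent of each other and of this triple. Define $W_*,S_*,H_*$ from $(Y_*,Z_*)$ by the formulas for $W_i,S_i,H_i$. Note that $\E[H_*\mid V_*]=W_*$.

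The letter $K$ denotes a finite constant that is free of $n$ and of the row indices and may change between occurrences. Given $\G$, the $Y_i$ are independent NB variables with means $\mu_i\leq e^{C\|\beta\|}$. Their conditional moments, being polynomials in $\mu_i$, are bounded. Hence
\begin{equation}\label{eq:resp}
\E[\xi_i\mid\G]=0,\qquad \E[\xi_i^2\mid\G]=S_i,\qquad W_i+S_i+\E\big[|\xi_i|^3+H_i^2\mid\G\big]\leq K.
\end{equation}
Given $\Pi$, each $X_{\pi_j(i)}$ is distributed as $X_1$. Assumptions \ref{a:mom} and \ref{a:bdd} thus give
\begin{equation}\label{eq:design}
\E\big[\|V_i\|^4\mid\Pi\big]\leq K.
\end{equation}

\section{Lemmas for the augmented design}\label{app:lemmas}

\subsection{Lemmas}

\begin{lemma}[Gram matrices]\label{lem:gram}
For each of the weights $D\in\{W,S,H\}$,
\[
\frac1n\sum_{i=1}^nD_iV_iV_i^\top\convp\E[D_*V_*V_*^\top].
\]
\end{lemma}

\begin{lemma}[Scores at the true coefficients]\label{lem:clt}
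With $\Sigma\equiv\E[S_*V_*V_*^\top]$,
\[
\frac1{\sqrt n}\sum_{i=1}^nV_i\xi_i\convd N(0,\Sigma).
\]
\end{lemma}

\subsection{Proofs of lemmas}

\noindent\textbf{Proof of Lemma \ref{lem:gram}.} Let $g_i$ be a fixed entry of $D_iV_iV_i^\top-\E[D_*V_*V_*^\top]$. By \eqref{eq:resp} and \eqref{eq:design}, $\E[g_i^2\mid\Pi]\leq K$.

Fix $i\neq l$. Rows $i$ and $l$ are built from the observations with indices $\pi_j(i)$ and $\pi_j(l)$, $0\leq j\leq k$. Two of these $2k+2$ indices never coincide if they come from the same permutation, and they coincide with probability $1/n$ otherwise. So all of them are distinct, outside an event of probability at most $K/n$ that depends only on $\Pi$.

When the indices are distinct, the two rows are, given $\Pi$, independent copies of the ideal row, and $\E[g_ig_l\mid\Pi]=0$. Otherwise $|\E[g_ig_l\mid\Pi]|\leq K$ by Cauchy--Schwarz. Thus $|\E[g_ig_l]|\leq K/n$, and
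\[
\E\Big[\Big(\frac1n\sum_{i=1}^ng_i\Big)^2\Big]\leq\frac1{n^2}\Big(nK+n^2\cdot\frac Kn\Big)\to0.
\]
Chebyshev's inequality finishes the proof. \hfill$\square$

\medskip
\noindent\textbf{Proof of Lemma \ref{lem:clt}.} Fix a vector $t$ and put $a_i\equiv t^\top V_i/\sqrt n$, which is $\G$-measurable. By \eqref{eq:resp}, the conditional law of $\xi_i$ and the law $N(0,S_i)$ share their first two moments and have bounded third absolute moments. By Taylor's theorem, their characteristic functions at $a_i$ differ by at most $K|a_i|^3$. The $\xi_i$ are independent given $\G$, and $|\prod u_i-\prod v_i|\leq\sum|u_i-v_i|$ for complex numbers of modulus at most one. Therefore
\[
\Big|\E\big[e^{\mathrm{i}\sum_ia_i\xi_i}\big]-\E\big[e^{-\frac12\sum_ia_i^2S_i}\big]\Big|\leq K\sum_{i=1}^n\E|a_i|^3=O(n^{-1/2}),
\]
where the last step uses \eqref{eq:design}. Lemma \ref{lem:gram} gives $\sum_ia_i^2S_i\convp t^\top\Sigma t$, so the second expectation tends to $e^{-t^\top\Sigma t/2}$ by bounded convergence. L\'evy's continuity theorem now applies. \hfill$\square$

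\section{Proof of Proposition \ref{prop:joint}}\label{app:prop}

We work on the event that the root $\hat\beta_n$ exists, whose probability tends to one by Assumption \ref{a:cons}.

\medskip
\noindent\underline{Step 1: the fitted weights.} As a function of the linear predictor $\eta$, the residual $(Y_i-e^\eta)/(1+\bar\phi e^\eta)$ has derivative $-h_i(\eta)$, and the working weight is $w(\eta)$, where
\[
h_i(\eta)\equiv\frac{e^\eta(1+\bar\phi Y_i)}{(1+\bar\phi e^\eta)^2}>0,\qquad w(\eta)\equiv\frac{e^\eta}{1+\bar\phi e^\eta}.
\]
In particular $H_i=h_i(\beta^\top Z_i)$. Let $\hat H$ be diagonal with entries $\hat H_i\equiv\int_0^1h_i\big(\beta^\top Z_i+s(\hat\beta_n-\beta)^\top Z_i\big)\,ds$. With $\xi\equiv(\xi_1,\dots,\xi_n)^\top$, we have exactly
\begin{equation}\label{eq:secant}
\hat r=\xi-\hat HZ(\hat\beta_n-\beta).
\end{equation}
The derivatives $(\log h_i)'=(1-\bar\phi e^\eta)/(1+\bar\phi e^\eta)$ and $(\log w)'=1/(1+\bar\phi e^\eta)$ lie in $[-1,1]$. So every ratio $\hat H_i/H_i$ and $\hat W_i/W_i$ lies in $[e^{-\delta_n},e^{\delta_n}]$, where $\delta_n\equiv C\|\hat\beta_n-\beta\|\convp0$. For $D\in\{H,W\}$, Lemma \ref{lem:gram} then gives
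\[
\Big\|\frac1n\sum_{i=1}^n(\hat D_i-D_i)V_iV_i^\top\Big\|\leq(e^{\delta_n}-1)\,\frac1n\sum_{i=1}^nD_i\|V_i\|^2\convp0.
\]
Because $\E[H_*\mid V_*]=W_*$, the two fitted Gram matrices have a common limit:
\begin{equation}\label{eq:fitted}
\frac1n\sum_{i=1}^n\hat D_iV_iV_i^\top\convp\E[W_*V_*V_*^\top],\qquad D\in\{H,W\}.
\end{equation}

\noindent\underline{Step 2: removing the fit.} Fix $j\in\{0,\dots,k\}$, write $x\equiv X_{\pi_j}$, and define
\[
b_j\equiv\big(\E[W_*Z_*Z_*^\top]\big)^{-1}\E[W_*Z_*X_*^j],\qquad A_*^j\equiv X_*^j-b_j^\top Z_*.
\]
By \eqref{eq:fitted} with $D=H$, the vector $\hat b\equiv(Z^\top\hat HZ)^{-1}Z^\top\hat Hx$ is defined with probability tending to one, and $\hat b\convp b_j$. By construction, $(x-Z\hat b)^\top\hat HZ=0$. Using first \eqref{eq:score} and then \eqref{eq:secant}, we obtain
\begin{equation}\label{eq:exact}
x^\top\hat r=(x-Z\hat b)^\top\hat r=(x-Z\hat b)^\top\xi.
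\end{equation}
Lemma \ref{lem:clt} gives $Z^\top\xi=O_p(\sqrt n)$, so the numerator of \eqref{eq:stat} satisfies
\begin{equation}\label{eq:numerator}
\frac{x^\top\hat r}{\sqrt n}=\frac1{\sqrt n}\sum_{i=1}^n\big(X_{\pi_j(i)}-b_j^\top Z_i\big)\xi_i+o_p(1).
\end{equation}
By \eqref{eq:fitted} with $D=W$, the squared denominator of \eqref{eq:stat}, divided by $n$, converges in probability to
\begin{equation}\label{eq:denominator}
\E[W_*(X_*^j)^2]-b_j^\top\E[W_*Z_*Z_*^\top]\,b_j=\E[W_*(A_*^j)^2].
\end{equation}

\noindent\underline{Step 3: the covariance.} The $k+1$ sums in \eqref{eq:numerator} are fixed linear functions of the vector in Lemma \ref{lem:clt}. They therefore converge jointly to a centered Gaussian vector with covariances $\E[S_*A_*^jA_*^l]$.

For $l\geq1$, the variable $X_*^l$ has mean zero and variance one and is independent of the rest of the ideal row. Hence $b_l=0$ and $A_*^l=X_*^l$, and
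\[
\E[S_*A_*^jA_*^l]=0\quad(j\neq l),\qquad \E[S_*(A_*^l)^2]=\E[S_*],\qquad \E[W_*(A_*^l)^2]=\E[W_*].
\]
For the observed statistic, $(W_*,S_*,A_*^0)$ is distributed as $(W_i,S_i,A_i)$. So the limiting numerators are independent, the limits \eqref{eq:denominator} are positive, and the ratio $\E[S_*(A_*^j)^2]/\E[W_*(A_*^j)^2]$ equals $\sigma_s^2$ for $j=0$ and $\sigma_p^2$ for $j\geq1$. Slutsky's theorem gives the proposition. \hfill$\square$

\section{Proof of Theorem \ref{thm:camp}}\label{app:thm}

\noindent\underline{Proof of \eqref{eq:finite}.} For $\mathcal L\in\mathcal N\cap\mathcal K$,
\[
\P[X_i\in\cdot\mid Y_i,Z_i]=\P[X_i\in\cdot\mid Z_i]=\P[X_i\in\cdot\,].
\]
Thus $(X_\tau,Y,Z)$ has the law of $(X,Y,Z)$ for every permutation $\tau$. It follows that $\E[\psi_n]=\E[N]/n!$, where $N$ is the number of $\tau$ for which the test rejects on $(X_\tau,Y,Z)$. The $p$-value on that dataset is the fraction of $\pi$ with $T_n(X_\pi)\geq T_n(X_\tau)$. If $N>0$, choose a rejecting $\tau$ with the smallest value of $T_n(X_\tau)$. Its $p$-value is at least $N/n!$ and at most $\alpha$. Hence $N/n!\leq\alpha$ always.

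\medskip
\noindent\underline{Proof of \eqref{eq:limit}.} Let $\mathcal L\in\mathcal N\cap\mathcal R$, and set $U\equiv1-\Phi(\sigma_sG_0/\sigma_p)$. Given the data, the events $\{T_n(X_{\pi_j})\geq T_n(X)\}$, $j\geq1$, are independent and have probability $p_n$. So for every $k\geq1$,
\begin{equation}\label{eq:moments}
\E[p_n^k]=\P\Big[\min_{1\leq j\leq k}T_n(X_{\pi_j})\geq T_n(X)\Big]\to\P\Big[\min_{1\leq j\leq k}\sigma_pG_j\geq\sigma_sG_0\Big]=\E[U^k].
\end{equation}
The convergence follows from Proposition \ref{prop:joint}, since ties have probability zero in the limit. Polynomials are uniformly dense in the continuous functions on $[0,1]$, so \eqref{eq:moments} implies $p_n\convd U$. Since $U$ has no atoms,
\[
\E[\psi_n]\to\P[U\leq\alpha]=\P[G_0\geq z\sigma_p/\sigma_s]=1-\Phi(z\sigma_p/\sigma_s).
\]
This limit equals $\alpha+\Phi(z)-\Phi(z\sigma_p/\sigma_s)$. It is at most $\alpha+\max\{\Delta,0\}$, because $0\leq\Phi'\leq1/\sqrt{2\pi}$. If $\bar\phi=\phi$, then $S_i=W_i$ and $\sigma_s=\sigma_p=1$, so the limit is $\alpha$.

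\medskip
\noindent\underline{Proof of \eqref{eq:sup}.} Take any law in $\mathcal N\cap\mathcal R$ and make $X_i$ independent of $(Y_i,Z_i)$, keeping both marginals. The new law is still in $\mathcal N\cap\mathcal R$, since the fit involves only $(Y,Z)$. It has $A_i=X_i$, hence $\sigma_s=\sigma_p$ and $\Delta=0$. Therefore $\sup\max\{\Delta,0\}=\sup\Delta$, and \eqref{eq:sup} follows from \eqref{eq:limit}. \hfill$\square$

\section{Additional remarks}\label{app:complements}

\paragraph{The positive part is needed.} If $\Delta<0$, then $\Phi(z)-\Phi(z\sigma_p/\sigma_s)>\Delta$, because $\Phi'<1/\sqrt{2\pi}$ away from zero. The limiting error then exceeds $\alpha+\Delta$.

This case occurs. Let $Z_i=(1,I_i)^\top$ with $I_i\sim\mathrm{Bernoulli}(1/2)$. Treat each unit with $I_i=0$ with probability $1/2$, treat no unit with $I_i=1$, and let $X_i$ be the standardized treatment indicator. Take $\gamma=0$, $\mu_i=3^{I_i}$, $\phi=5$, and $\bar\phi=1$. The fitted means are the two stratum averages of $Y$ once both are positive, so Assumption \ref{a:cons} holds by the strong law of large numbers. The other assumptions are immediate.

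The pair $(W_i,S_i)$ equals $(1/2,3/2)$ when $I_i=0$ and $(3/4,3)$ when $I_i=1$. Also, $A_i=X_i-\E[X_i\mid I_i]$ vanishes when $I_i=1$. Thus \eqref{eq:sigmas} gives $\sigma_s^2=3$ and $\sigma_p^2=18/5$. At $\alpha=0.05$ we find $\alpha+\Delta\approx-0.013$, whereas the limiting error is about $0.036$.

\paragraph{Ties.} Let $p_n^-$ be defined as in \eqref{eq:test} with a strict inequality. The test $\psi_n$ rejects when $T_n(X)$ exceeds the $1-\alpha$ permutation quantile. The test $\psi_n^-\equiv\ind\{p_n^-\leq\alpha\}$, which is the form written in Appendix F of \citet{Barry2025}, also rejects at equality. Display \eqref{eq:moments} holds for $p_n^-$ with strict inequalities. So \eqref{eq:limit} and \eqref{eq:sup} hold for $\psi_n^-$ and for every test between $\psi_n$ and $\psi_n^-$, including the usual randomized permutation test. The finite-sample bound cannot hold for $\psi_n^-$, which always rejects when $X$ is constant.

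\paragraph{Monte Carlo $p$-values.} In practice one draws $B$ permutations and computes
\[
p_{n,B}\equiv\frac1{B+1}\sum_{j=0}^B\ind\{T_n(X_{\pi_j})\geq T_n(X)\}.
\]
Under $\mathcal N\cap\mathcal K$, replacing $X$ by $X_\tau$ for an independent uniform $\tau$ leaves the joint law of the $B+1$ statistics unchanged. The permutations $\tau\pi_0,\dots,\tau\pi_B$ are i.i.d., so these statistics are exchangeable. The counting argument for \eqref{eq:finite}, applied to the $B+1$ indices, then gives $\P[p_{n,B}\leq\alpha]\leq\alpha$.

Next, $(B+1)p_{n,B}-1$ is $\mathrm{Binomial}(B,p_n)$ given the data, so $\E[(p_{n,B}-p_n)^2]\leq1/(B+1)$. Hence \eqref{eq:limit} persists whenever $B\to\infty$ with $n$. Finally, if $B$ is fixed and $\sigma_s=\sigma_p$, Proposition \ref{prop:joint} with $k=B$ shows that the rank of the observed statistic is asymptotically uniform. The limiting error is then $\lfloor\alpha(B+1)\rfloor/(B+1)\leq\alpha$.

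\end{document}
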